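# A POINTWISE SATURATION THEOREM FOR SYMMETRIC HIGHER ORDER KERNEL ESTIMATORS OF DENSITIES AND THEIR DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*A kernel of order $r$ estimates the $m$th derivative of a density with bias $O(h^r)$ when the density has $m+r$ derivatives. We prove a converse that requires neither uniformity in the point of estimation nor prior regularity of the density. It applies to all symmetric kernels of order $r$ that decrease rapidly, together with their $m$th derivative, and are smooth on each side of the origin. Suppose the bias is $O(h^r)$ at all but countably many points, with constants locally in $L^p$ for some $p>1$. Then the set where the density fails to have $m+r$ weak derivatives in $L^p$ is the closure of its spline knots. Every closed set that is the closure of its isolated points occurs in this way, and the countable exceptional set cannot be enlarged. For bounded densities, under a further variation condition on the kernel, it follows that an integrable pointwise asymptotic mean squared error, finite off a countable set, either gives the integrated risk exactly or understates it by a power of the sample size. The method also identifies the even Schwartz summation methods under which trigonometric series with coefficients $o(|j|)$ are unique.*

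**Keywords:** Nonparametric derivative estimation; higher order kernels; pointwise saturation; Lipschitz conditions

**AMS-MS classifications:** 62G07; 41A40; 42A63

**JEL classifications:** C14

## 1. INTRODUCTION

Consider independent observations $X_1,\dots,X_n$ with density $f$ on $\mathbb R$. For a kernel $K$, a bandwidth $h>0$ and an integer $m\ge0$, the kernel estimator of $f^{(m)}$ (Bhattacharya, 1967) and its mean are

$$\hat f^{(m)}(x)=\frac1{nh^{m+1}}\sum_{j=1}^nK^{(m)}\Big(\frac{x-X_j}{h}\Big),\qquad e_h(x)=E\hat f^{(m)}(x).$$

Put $\alpha_j=\int t^jK(t)dt$. If $K$ has order $r$ and $f$ has $m+r$ continuous derivatives near $x$, then under standard tail conditions

$$e_h(x)-f^{(m)}(x)=\frac{\alpha_r}{r!}f^{(m+r)}(x)h^r+o(h^r).\tag{1}$$

Asymptotic bandwidth formulas rest on (1), so it matters how much of this smoothness is needed. Mynbaev and Martins-Filho (2010) and Mynbaev, Martins-Filho, and Aipenova (2016) construct kernels whose bias is $O(h^{2k})$ under a Lipschitz condition on centered differences. The constant and the radius in that condition vary from point to point, and some discontinuous densities satisfy it. Their work raises a converse question. Which densities have bias $O(h^r)$ at every point, and can a well chosen kernel achieve this far beyond the differentiable class?

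Converses of this type are called saturation theorems. The earlier ones closest to our problem fall into three groups.

- When the bias is bounded in a *norm*, the theory is classical; see Butzer and Nessel (1971), and Kerkyacharian and Picard (2002) for the statistical analogue.
- When it is bounded only point by point, Bajšanski and Bojanić (1964) and Berens (1972) treat *positive* operators by a maximum principle.
- Pointwise results for particular kernels occur in uniqueness theory: Verblunsky (1932) and Wolf (1941) for the Poisson kernel, and Shapiro (1966) for the heat kernel.

A kernel of order greater than two changes sign, and in general it solves no differential equation. We know of no pointwise converse for general kernels of this kind. Almost everywhere results for differences, such as that of Marcinkiewicz and Zygmund (1936), leave open what happens on a null set, and a null set can determine the integrated risk.

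In this paper we prove the converse for symmetric, rapidly decreasing kernels that are smooth on each side of the origin. Suppose the bias is $O(h^r)$ off a countable set and its constant is locally in $L^p$, $p>1$. Then $f$ has $m+r$ weak derivatives away from the closure of its spline knots. Thus, for such kernels and bias constants, knots are the only way to escape differentiability.

Baire's theorem is used as in classical uniqueness theory (Zygmund, 1959, Chapter IX), and we rescale and pass to a limit in the manner of Simon (1997). Two further steps replace the maximum principle. Lemma 1 bounds the moments of a small cluster of singularities using the bias at its two ends. Lemma 2 shows that the rescaled problem has no nonzero solution when its singular set accumulates. Both allow the Mellin transform of the kernel to have zeros.

Section 2 describes the kernels and gives a representation of their averaged bias. Section 3 contains the main theorem, its sharpness and its consequences. Section 4 concludes. Lemmas and proofs are in the appendix.

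## 2. A CLASS OF KERNELS AND THEIR AVERAGED BIAS

We write $g_h(t)=h^{-1}g(t/h)$ and $q=m+r$, and denote Sobolev spaces by $W^{q,p}$. A function is *rapidly decreasing* if it is $O((1+|t|)^{-j})$ on $\mathbb R$ for every $j$.

**Assumption 1.**
*(a) $K$ is symmetric and has weak derivatives up to order $m$, and $K$ and $K^{(m)}$ are rapidly decreasing. (b) On some interval $(0,a)$, $K$ coincides with a function in $C^\infty(\mathbb R)$. (c) $\alpha_0=1$, $\alpha_j=0$ for $0<j<r$, and $\alpha_r\ne0$.*

By symmetry $r$ is even. Subject to the $m$ derivatives needed to define the estimator, Assumption 1 covers the usual compactly supported piecewise polynomial kernels and the Gaussian-based kernels of every order. It also covers the kernels of Mynbaev and Martins-Filho (2010),

$$M_k(x)=-\frac1{c_{k,0}}\sum_{|s|=1}^k\frac{c_{k,s}}{|s|}\,\kappa\Big(\frac xs\Big),\qquad c_{k,s}=(-1)^{s+k}\binom{2k}{s+k},$$

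with $r=2k$, when the seed $\kappa$ is a density satisfying (a) and (b). The Gaussian seed and the seed proportional to $\exp(-x^8)$ qualify. Student seeds do not.

We do not assume that $f^{(m)}$ exists. If $e_h(x)$ has a finite limit $e_0(x)$ as $h\to0$, define the *bias constant*

$$H(x)=\limsup_{h\to0}h^{-r}|e_h(x)-e_0(x)|.$$

Otherwise put $H(x)=\infty$. Whenever the bias at $x$ is $O(h^r)$, $H(x)$ is its asymptotic constant.

Averaging the bias over bandwidths, as in the generalized jackknife of Schucany and Sommers (1977), turns it into a smoothed version of the distributional derivative $f^{(q)}$. Call a function $A$ *$J$-flat* if

- it is even and $\int A=1$;
- its restriction to $[0,\infty)$ is $C^\infty$, with rapidly decreasing derivatives of all orders $i\ge0$;
- $A^{(i)}(0+)=0$ for $1\le i\le J$.

Such a function belongs to $C^J(\mathbb R)$.

**Theorem 1.** *Suppose Assumption 1 holds and $J\ge q$. There are $w\in C_c^\infty(1,2)$ with $\int w=0$ and a $J$-flat function $A$ such that, for every density $f$, every $x$ and every $h>0$,*

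$$\int w(s)\,e_{sh}(x)\,ds=h^r\,(A_h*f^{(q)})(x).\tag{2}$$

*Moreover, $A(0)\ne0$ if $\int|t|^{r-1}K(t)dt\neq0$.*

## 3. CHARACTERIZATION OF DENSITIES WITH BIAS $O(h^r)$

### 3.1. Pointwise Saturation

**Assumption 2.**
*(a) $H(x)<\infty$ for all but countably many $x$. (b) $H\in L^p_{loc}(\mathbb R)$, where either $1<p<\infty$, or $p=1$ and $\int|t|^{r-1}K(t)dt\ne0$.*

Nothing is required of the rate at which $h^{-r}|e_h(x)-e_0(x)|$ settles down as $x$ varies.

The *singular set* $S$ of $f$ consists of the points having no neighborhood on which $f\in W^{q,p}$. A point $a$ is a *knot* of $f$ if, almost everywhere near $a$,

$$f(x)=g(x)+\sum_{j=0}^{q-1}c_j(x-a)_+^j,\qquad g\in W^{q,p},\tag{3}$$

with the $c_j$ not all zero. At a knot, $f$ or one of its first $q-1$ derivatives jumps, and $f$ is regular on both sides.

**Theorem 2.** *Let $f$ be any density, and suppose Assumptions 1 and 2 hold. Then $S$ is the closure of the set of knots of $f$, and*

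$$H=\frac{|\alpha_r|}{r!}\,|f^{(m+r)}|\quad\text{almost everywhere outside } S.$$

*In particular, either $f$ has a knot or $f\in W^{m+r,p}_{loc}(\mathbb R)$.*

Continuity of a lower derivative excludes knots, and gives the following.

**Corollary 1.** *Suppose Assumption 1 holds.*

*(a) If $f\in C^{q-1}$ and Assumption 2 holds, then $f\in W^{q,p}_{loc}$.*

*(b) If $f\in C^{q-2}$, $\int|t|^{r-1}K(t)dt\ne0$, and $H$ is finite everywhere and belongs to $L^p_{loc}$ with $1\le p<\infty$, then $f\in W^{q,p}_{loc}$.*

*(c) If $f\in C^{q-1}$, there are uncountably many points at which the bias is not $o(h^r)$.*

The next result shows that the description of $S$ is exact, and that neither part of Assumption 2 can be discarded.

**Theorem 3.** *Suppose Assumption 1 holds.*

*(a) Every closed set that is the closure of its isolated points is the singular set of a density for which $H$ is bounded on $\mathbb R$.*

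*(b) For every uncountable Borel set $Z$ there is a density with $S\neq\emptyset$ and no knots, for which $H$ is bounded outside a null subset of $Z$.*

*(c) There is a density with $S\neq\emptyset$ and no knots, for which $H$ is finite everywhere.*

### 3.2. Global Lipschitz Conditions

Let $\Delta_h^{2k}g(x)=\sum_{s=-k}^kc_{k,s}\,g(x+sh)$. Mynbaev et al. (2016) assume that, for every $x$,

$$|\Delta_h^{2k}f^{(m)}(x)|\le H_{2k,m}(x)h^{2k}\quad\text{for }|h|\le\varepsilon(x),\tag{4}$$

where $\varepsilon(x)>0$. To control the integrated error, they also require a negative power of $\varepsilon$ to be integrable. Applying Theorem 2 to $M_k$ describes their class with no condition on $\varepsilon$.

**Corollary 2.** *Let $f$ have a bounded weak derivative $f^{(m)}$ satisfying (4) at every $x$, with $H_{2k,m}\in L^p_{loc}$ and $1\le p<\infty$. Then, with $q=m+2k$, the singular set of $f$ is the closure of its knots. If also $f\in C^{q-2}$, then $f\in W^{q,p}_{loc}$.*

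For $k=1$ and continuous $f^{(m)}$, this is a form of the classical theorem of Schwarz and de la Vallée Poussin.

### 3.3. Integrated Mean Squared Error and Bandwidth Choice

Bandwidths are commonly chosen by integrating the pointwise asymptotic mean squared error. Sufficient conditions for this step continue to be studied (Kabgani & Lotfian, 2026). Jumps in low derivatives are known to change the integrated rate (van Eeden, 1985; Cline & Hart, 1991). Theorem 2 shows that nothing else can invalidate the step.

Fix $c>0$, use the bandwidth $h_n=cn^{-1/(2q+1)}$, and put

$$R(x)=\limsup_{n\to\infty}\,n^{2r/(2q+1)}E\big(\hat f^{(m)}(x)-f^{(m)}(x)\big)^2 .$$

Write $IMSE(h)$ for the integrated mean squared error at bandwidth $h$.

**Theorem 4.** *Suppose Assumption 1 holds, $K^{(m)}$ has bounded variation, and $\int|t|\,|dK^{(m)}(t)|<\infty$. Let $f$ be bounded, with a weak derivative $f^{(m)}\in L^2$ of which we fix a version. Suppose $R$ is finite at all but countably many points and $\int R<\infty$. Then exactly one of the following holds.*

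*(a) $f\in W^{q,2}(\mathbb R)$, and*

$$\lim_{n\to\infty}n^{2r/(2q+1)}IMSE(h_n)=\int R=c^{2r}\Big(\frac{\alpha_r}{r!}\Big)^2\|f^{(q)}\|_2^2+\frac{\|K^{(m)}\|_2^2}{c^{2m+1}}.$$

*(b) $f$ has a knot (with $p=2$). In this case every kernel that satisfies Assumption 1 with order at least $r$ has*

$$\inf_{h>0}IMSE(h)\ge c'\,n^{-(2r-1)/(2q)},$$

*where $c'>0$ does not depend on $n$.*

Since $(2r-1)/(2q)<2r/(2q+1)$, the pointwise calculation is either exactly right or wrong by a power of $n$. In the second case, raising the order of the kernel does not restore the rate.

### 3.4. Summation of Trigonometric Series

The same proof applies to periodic problems. Let $\psi$ be a real, even Schwartz function with $\psi(0)=1$, and put

$$T_h(x)=\sum_{j\in\mathbb Z}\psi(hj)\,c_je^{ijx}.$$

**Theorem 5.** *Suppose $\int\psi\ne0$ and $c_j=o(|j|)$. If $\limsup_{h\to0}|T_h|$ is finite everywhere and integrable on $[0,2\pi]$, then the $c_j$ are the Fourier coefficients of an integrable function. If $T_h\to0$ everywhere, then all $c_j=0$. Both conclusions fail whenever $\int\psi=0$, and both fail if $o(|j|)$ is replaced by $O(|j|)$.*

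This is the analogue, for all such $\psi$, of Verblunsky's (1932) theorem for Abel means. The case $\psi(t)=e^{-t^2}$ corresponds to the heat equation, studied by Shapiro (1966).

## 4. CONCLUSION

For the kernels of Assumption 1, a bias of order $h^r$ at every point, with constants locally in $L^p$ for some $p>1$, forces $m+r$ weak derivatives outside the closure of a set of spline knots. No uniformity is needed, and the description does not depend on which kernel of order $r$ is used. It accounts for the discontinuous densities admitted by global Lipschitz conditions with locally integrable constants, and it determines when pointwise risk formulas may be integrated.

We have not treated asymmetric or heavy tailed kernels, kernels that are rough at the origin, or multivariate densities. The case $p=1$ with $\int|t|^{r-1}K(t)dt=0$ also remains open.

## APPENDIX A: LEMMAS AND PROOFS

Distributions may be complex valued, and $C$ denotes constants that may change from line to line. We use two standard facts (Hörmander, 1990, Theorems 2.3.3 and 2.3.4).

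- A compactly supported distribution of order at most $N$ annihilates every $C^N$ function whose derivatives of orders $0,\dots,N$ vanish on its support.
- If its support is a single point $a$, it is a linear combination of $\delta_a,\dots,\delta_a^{(N)}$.

Fix an integer $q\ge1$ and $1\le p<\infty$. Put $N=q+4$. Let $\epsilon=(1-1/p)/2$ if $p>1$, and $\epsilon=1/2$ if $p=1$. Fix an integer

$$J\ge 2N+2+(N+1)(2N+3)/\epsilon.\tag{A.1}$$

In Lemmas 1–4, $A$ is a $J$-flat function, and $A(0)\ne0$ is assumed if $p=1$. Define

$$B(t)=A(t/2)-A(t),\qquad b(z)=\int_0^\infty B(u)u^{-z-1}du .$$

Then $B_h=2A_{2h}-A_h$, the function $B$ is $J$-flat, and $|B^{(i)}(t)|\le C|t|^{J-i}$ for $0\le i\le J$. Hence $b$ is analytic in $\operatorname{Re}z<J$. Since $b(-1)=1/2$, its zeros are isolated.

Let $\mathcal X$ be the space of $\varphi\in C^N(\mathbb R)$ such that $(1+|t|)^4\varphi^{(i)}(t)\to0$ at infinity for $0\le i\le N$, with norm

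$$\|\varphi\|_{\mathcal X}=\max_{i\le N}\sup_t\,(1+|t|)^4|\varphi^{(i)}(t)|.$$

This is a separable Banach space. Schwartz functions are dense in it, and translations act continuously on it.

**Lemma 1.** *Let $\sigma$ be a distribution supported in $[0,d]$, $0<d<1$, with $|\langle\sigma,\varphi\rangle|\le\|\varphi\|_{C^N(\mathbb R)}$. Suppose*

$$|B_\rho*\sigma(x)|\le\rho^{-1/p}\quad\text{for }x\in\{0,d\},\ 0<\rho\le1 .$$

*Then $|\langle\sigma,t^i\rangle|\le Cd^{\,i+1-1/p-\epsilon}$ for $0\le i\le N$, where $C$ does not depend on $\sigma$ or $d$.*

**Proof.** Define $\tau$ by $\langle\tau,\varphi\rangle=\langle\sigma,\varphi(\cdot/d)\rangle$. It is supported in $[0,1]$, and

$$|\langle\tau,\varphi\rangle|\le Cd^{-N}\|\varphi\|_{C^N[-1,2]}.$$

The norm of $B(\cdot/s)$ in $C^N[-1,2]$ is at most $Cs^{-N}$ for $s\le1$ and at most $Cs^{-J}$ for $s\ge1$. Put $u(s)=\langle\tau,B(\cdot/s)\rangle=ds\,(B_{ds}*\sigma)(0)$. Then

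$$|u(s)|\le(ds)^{1-1/p}\quad(s\le1/d),\qquad |u(s)|\le Cd^{-N}s^{-J}\quad(s\ge1).\tag{A.2}$$

For $N<\operatorname{Re}z<J$ we have

$$\int_0^\infty B(t/s)s^{z-1}ds=b(z)|t|^z,$$

and the integral converges absolutely in $C^N[-1,2]$. Therefore

$$b(z)\langle\tau,|t|^z\rangle=\int_0^\infty u(s)s^{z-1}ds .$$

Split the last integral at $s_0=d^{-\epsilon/(2N+3)}$, which lies in $[1,1/d]$. For $N+\frac12\le\operatorname{Re}z\le2N+2$, (A.2) and (A.1) give

$$|b(z)\langle\tau,|t|^z\rangle|\le Cd^{1-1/p}s_0^{2N+3}+Cd^{-N}s_0^{2N+2-J}\le Cd^{1-1/p-\epsilon}.$$

The function $z\mapsto\langle\tau,|t|^z\rangle$ is analytic for $\operatorname{Re}z>N$. Around each integer $i\in[N+1,2N+1]$, choose a circle of radius less than $1/2$ on which $b$ has no zero. The maximum modulus principle gives

$$|\langle\tau,|t|^i\rangle|\le Cd^{1-1/p-\epsilon}.$$

The function $|t|^i-t^i$ is $C^N$ and vanishes with its first $N$ derivatives on $[0,1]$, so the same bound holds for $\langle\tau,t^i\rangle$. Repeating the argument at the endpoint $d$, and using that $B$ is even, we get the bound for $\langle\tau,(1-t)^i\rangle$.

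The $2N+2$ polynomials $t^i$ and $(1-t)^i$, $N+1\le i\le2N+1$, are linearly independent. Indeed, a polynomial of degree at most $2N+1$ that is divisible by $t^{N+1}$ and by $(1-t)^{N+1}$ is zero. They therefore span all polynomials of degree at most $2N+1$, and the bound holds for $\langle\tau,t^i\rangle$ with $0\le i\le N$. Finally, $\langle\sigma,t^i\rangle=d^i\langle\tau,t^i\rangle$. ■

**Lemma 2.** *Let $\nu\in\mathcal X^*$ be supported in a closed set $E$ that has a finite accumulation point. If $B_\rho*\nu(x)=0$ for all $x\in E$ and $\rho>0$, then $\nu=0$.*

**Proof.** Put $D=N+5$ and take distinct points $x_0,\dots,x_D\in E$. For $\varphi\in\mathcal X$, let $\mathcal V(\varphi)$ be the divided difference of $\varphi*\nu$ at these points. Then $\mathcal V\in\mathcal X^*$, and $\mathcal V(B(\cdot/s))=0$ for all $s>0$. A divided difference of order $D$ is bounded by the $D$th derivative on the convex hull of its nodes. Hence, for Schwartz $\varphi$,

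$$|\mathcal V(\varphi)|\le C\min\{\|\varphi\|_{\mathcal X},\|\varphi^{(D)}\|_{\mathcal X}\}.$$

Let $\Phi(t)=t^{2N}e^{-t^2}$ and $v(s)=\mathcal V(\Phi(\cdot/s))$. The function $v$ is continuous. The last bound gives $v(s)=O(s^{-N})$ as $s\to0$, and $v(s)=O(s^{4-D})=O(s^{-N-1})$ as $s\to\infty$. So

$$\tilde v(z)=\int_0^\infty v(s)s^{z-1}ds$$

converges absolutely and is analytic in the strip $N<\operatorname{Re}z<N+1$.

Since $B$ and $\Phi$ are even and vanish at zero, a change of variable gives

$$\int_0^\infty B\Big(\frac t{us}\Big)\Phi(u)\frac{du}u=\int_0^\infty\Phi\Big(\frac t{us}\Big)B(u)\frac{du}u .$$

For fixed $s$, both sides converge absolutely in $\mathcal X$ as functions of $t$. This is because $B(\cdot/u)$ and $\Phi(\cdot/u)$ have norms $O(u^{-N}+u^4)$, while $B(u)$ and $\Phi(u)$ are $O(u^{N+1})$ at zero and rapidly decreasing. Applying $\mathcal V$ gives

$$\int_0^\infty v(us)B(u)\frac{du}u=0\quad\text{for all }s>0 .$$

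Multiply by $s^{z-1}$ and integrate. By Fubini's theorem, $b(z)\tilde v(z)=0$ in the strip. The zeros of $b$ are isolated, so $\tilde v=0$, and hence $v=0$.

Thus, for each $s$, all divided differences of order $D$ of $\Phi(\cdot/s)*\nu$ vanish on $E$. Fixing $D$ of the nodes shows that this function agrees on $E$ with a polynomial. It is entire and $E$ has an accumulation point, so it is that polynomial.

Consequently $\hat\Phi(s\xi)\hat\nu(\xi)$ is supported at $\xi=0$ for every $s>0$. The transform $\hat\Phi$ has finitely many real zeros. Therefore $\hat\nu$ is supported at zero, and $\nu$ is a polynomial. If $\nu\ne0$, then $E=\mathbb R$ and $\nu=\lim_{\rho\to0}B_\rho*\nu=0$, a contradiction. ■

**Lemma 3.** *Let $\nu$ be a distribution of order at most $q$ whose support $E$ is compact and has no isolated points. Let $0\le\Gamma\in L^p(\mathbb R)$, $\Pi(t)=1/(\pi(1+t^2))$ and*

$$\omega(x,h)=\big(1+\Pi_h*\Gamma^p(x)\big)^{1/p}.$$

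*If $|A_h*\nu(x)|\le C\omega(x,h)$ for all $x\in E$ and $0<h\le2$, then $\nu\in L^p$.*

**Proof.** Direct comparison of Cauchy densities gives

$$\omega(x+hy,\rho h)\le C\max(\rho,\rho^{-1})^{1/p}(1+|y|)^2\,\omega(x,h).\tag{A.3}$$

Take an even Schwartz function $\phi$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For dyadic $h=2^{-l}$, $l\ge0$, put

$$\Theta(h)=\sup_x\frac{|\phi_h*\nu(x)|}{\omega(x,h)}\le Ch^{-q-1}.$$

As $h\to0$, $\omega(\cdot,h)\to(1+\Gamma^p)^{1/p}$ in $L^p_{loc}$. If $\Theta$ is bounded, it follows that $\nu$ is a function with $|\nu|\le C(1+\Gamma^p)^{1/p}$, and the lemma is proved. Suppose, then, that $\Theta$ is unbounded.

*Step 1: rescaling.* Choose $h_j'$ with $\Theta(h'_j)\to\infty$. Let $h_j$ maximize $h^{q+2}\Theta(h)$ over dyadic $h\le h_j'$; the maximum exists because this quantity tends to zero. Then $\Theta(h_j)\ge\Theta(h_j')$, so $\Theta(h_j)\to\infty$ and $h_j\to0$. Also,

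$$\Theta(\rho h_j)\le\rho^{-q-2}\Theta(h_j)\quad\text{for dyadic }\rho\le1 .$$

Choose $x_j$ at which the ratio defining $\Theta(h_j)$ is at least $\Theta(h_j)/2$. Define

$$\nu_j(y)=\frac{\nu(x_j+h_jy)}{\Theta(h_j)\,\omega(x_j,h_j)},\qquad E_j=\frac{E-x_j}{h_j}.$$

Then $|\phi*\nu_j(0)|\ge1/2$. By (A.3),

$$|\phi_\rho*\nu_j(y)|\le C\rho^{-q-3}(1+|y|)^2\quad\text{for all } y \text{ and dyadic }\rho\le1,\tag{A.4}$$

$$|A_\rho*\nu_j(y)|\le\frac{C\max(\rho,\rho^{-1})^{1/p}(1+|y|)^2}{\Theta(h_j)}\quad\text{for }y\in E_j,\ \rho\le2/h_j.\tag{A.5}$$

*Step 2: compactness.* Decompose a Schwartz function as $\varphi=\sum_{l\ge0}\varphi^{[l]}$, where

$$\varphi^{[0]}=\phi_2*\varphi,\qquad\varphi^{[l]}=(\phi_{2^{1-l}}-\phi_{2^{2-l}})*\varphi\quad(l\ge1).$$

The transform of $\varphi^{[l]}$ is supported in $[-2^l,2^l]$, so $\varphi^{[l]}=\phi_{2^{-l}}*\varphi^{[l]}$. For $l\ge1$, the kernel defining $\varphi^{[l]}$ has all moments zero. Taylor's formula therefore gives, for all $l\geq0$,

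$$|\varphi^{[l]}(y)|\le C2^{-lN}(1+|y|)^{-4}\|\varphi\|_{\mathcal X}.$$

By (A.4) and $N=q+4$,

$$|\langle\nu_j,\varphi\rangle|\le\sum_{l\ge0}\int|\phi_{2^{-l}}*\nu_j|\,|\varphi^{[l]}|\le C\|\varphi\|_{\mathcal X}.$$

Along a subsequence, $\nu_j\to\nu_\infty$ in the weak* topology of $\mathcal X^*$. Since $|\phi*\nu_\infty(0)|\ge1/2$, we have $\nu_\infty\ne0$. In particular, $\operatorname{dist}(0,E_j)$ stays bounded. Along a further subsequence, $\operatorname{dist}(\cdot,E_j)$ converges locally uniformly. Let $E_\infty$ be the zero set of the limit.

Then $\nu_\infty$ is supported in $E_\infty$, and each point of $E_\infty$ is a limit of points of $E_j$. By (A.5) and continuity of translations in $\mathcal X$,

$$A_\rho*\nu_\infty(y)=B_\rho*\nu_\infty(y)=0\quad\text{for }y\in E_\infty,\ \rho>0.\tag{A.6}$$

Lemma 2 now shows that every point of $E_\infty$ is isolated.

*Step 3: isolated points carry no mass.* Take $y_0$ in the support of $\nu_\infty$. Choose a compact interval $I$ centered at $y_0$ with $I\cap E_\infty=\{y_0\}$, and a smooth $\chi$ supported in $I$ and equal to one near $y_0$.

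For large $j$, the set $E_j\cap I$ is nonempty. Let $a_j$ and $a_j+d_j$ be its least and greatest elements. Then $a_j\to y_0$ and $d_j\to0$. Moreover $d_j>0$, because $E_j$ has no isolated points.

The distribution $\sigma_j=\chi\nu_j$ is supported in $[a_j,a_j+d_j]$ and satisfies $|\langle\sigma_j,\varphi\rangle|\le C\|\varphi\|_{C^N(\mathbb R)}$. Let $x$ be either endpoint, and let $\rho\le1$. By rapid decrease, $\|(1-\chi)B_\rho(x-\cdot)\|_{\mathcal X}\le C$. Together with (A.5), this gives

$$|B_\rho*\sigma_j(x)|\le C\rho^{-1/p}.$$

Lemma 1, applied after a translation and division by a constant, yields

$$|\langle\nu_j,\chi\cdot(y-a_j)^i\rangle|\le Cd_j^{\,i+1-1/p-\epsilon},\qquad0\le i\le N .$$

The exponent is positive for $i\ge1$, and also for $i=0$ if $p>1$. The limit $\chi\nu_\infty$ has order at most $N$ and is supported at $y_0$. Hence $\chi\nu_\infty=c_0\delta_{y_0}$, with $c_0=0$ if $p>1$. If $p=1$, then (A.6) gives

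$$0=A_\rho*\nu_\infty(y_0)=c_0A(0)/\rho+O(1)\quad\text{as }\rho\to0,$$

so again $c_0=0$. This contradicts the choice of $y_0$. ■

**Lemma 4.** *Let $\mu=F^{(q)}$, where $(1+|x|)^{-l}F(x)$ is integrable for some $l$. Suppose that*

$$G(x)=\limsup_{h\to0}|A_h*\mu(x)|$$

*is finite at all but countably many points and belongs to $L^p_{loc}$. Let $S$ be the set of points near which $\mu$ is not an $L^p$ function. Then $S$ is the closure of its isolated points, and $\mu=\gamma+\nu$, where $\gamma$ is a function with $|\gamma|\le G$ almost everywhere and $\nu$ has support $S$.*

**Proof.** The function $A_h*\mu(x)=(A_h)^{(q)}*F(x)$ is continuous in $(x,h)$. Suppose $\chi\in C_c^\infty$ equals one near a compact set. Then $A_h*((1-\chi)\mu)$ is bounded on that set for $h\le2$, and it tends to zero there as $h\to0$.

Hence $A_h*\mu\to\mu$ at the Lebesgue points of $\mu$ outside $S$, so $|\mu|\le G$ almost everywhere outside $S$. Let $\gamma$ equal $\mu$ outside $S$ and zero on $S$. Then $\gamma\in L^p_{loc}(\mathbb R)$, and $\nu=\mu-\gamma$ has support exactly $S$.

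Suppose an open interval $I$ meets $S$ but contains no isolated point of $S$. The closed sets

$$F_i=\{x:\ |A_h*\mu(x)|\le i\ \text{ for all }0<h\le2\},\qquad i=1,2,\dots,$$

cover all but countably many points. The space $S\cap I$ is locally compact, and its singletons are nowhere dense in it. By Baire's theorem, there are an index $i$ and an open interval $I'\subset I$ with $\emptyset\ne S\cap I'\subset F_i$.

The set $S\cap I'$ contains no interval, because $\mu=\lim A_h*\mu$ would be bounded on such an interval. So we can choose $a<a'$ in $I'\setminus S$ such that $E=S\cap[a,a']$ is nonempty. This set is compact and has no isolated points.

Take $\chi\in C_c^\infty(a,a')$ equal to one near $E$. Then $\chi\nu=\chi\mu-\chi\gamma$ has order at most $q$ and support $E$. Put $\Gamma=|\chi\gamma|$. For $x\in E$ and $h\le2$, the bound $|A|\le C\Pi$ and Jensen's inequality give

$$|A_h*(\chi\nu)(x)|\le i+C+|A|_h*\Gamma(x)\le C\omega(x,h).$$

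By Lemma 3, $\chi\nu\in L^p$. Thus $\mu$ is an $L^p$ function near $E$, which contradicts $E\subset S$. ■

**Proof of Theorem 1.** Define

$$Q(t)=\int_{|t|}^\infty\frac{(y-|t|)^{r-1}}{(r-1)!}K(y)\,dy .$$

This function is even and rapidly decreasing, and it is smooth on $[0,a)$. It satisfies

$$\int Q=\frac{\alpha_r}{r!},\qquad Q(0)=\frac{\int|t|^{r-1}K(t)dt}{2(r-1)!}.$$

Taylor's formula and Assumption 1(c) give, for $g\in W^{r,p}(\mathbb R)$,

$$K_h*g-g=h^r\,Q_h*g^{(r)}.\tag{A.7}$$

In particular, $Q^{(r)}=K-\delta_0$.

Distinct powers of $s$ are linearly independent on $(1,2)$. Hence there is $w\in C_c^\infty(1,2)$ with

$$\int ws^r=\frac{r!}{\alpha_r},\qquad\int ws^{r-1}=1,\qquad\int ws^j=0\quad(r-1-J\le j\le r-2).$$

These conditions include $\int w=0$. Put

$$A(t)=\int w(s)s^{r-1}Q(t/s)\,ds .$$

Then $\int A=1$. For $t>0$ we have $A(t)=t^r\int_0^\infty w(t/u)u^{-r-1}Q(u)du$, so $A$ is smooth there, with derivatives that decrease rapidly at infinity. Near zero we may differentiate $Q$ under the integral, which gives

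$$A^{(i)}(0+)=Q^{(i)}(0+)\int ws^{r-1-i}.$$

Thus $A$ is $J$-flat and $A(0)=Q(0)$.

Finally, $A^{(r)}=\int w(s)(K_s-\delta_0)ds=\int w(s)K_s\,ds$. It follows that $\int w(s)(K_{sh})^{(m)}ds=h^r(A_h)^{(q)}$ almost everywhere. Convolving with $f$ gives (2). ■

**Proof of Theorem 2.** Take $J$ as in (A.1) and $A$ from Theorem 1, and put $\mu=f^{(q)}$. Since $\int w=0$, we may subtract $e_0(x)$ inside the integral in (2). Hence

$$\limsup_{h\to0}|A_h*\mu(x)|\le CH(x).$$

Lemma 4 applies, and its set $S$ is the singular set of $f$. So $S$ is the closure of its isolated points.

Near an isolated point $a$ we have $\mu=\gamma+\sum_ib_i\delta_a^{(i)}$, where $\gamma\in L^p$ and the finite sum is not zero. Integrate $q$ times. Because $f$ is a function, the terms with $i\ge q$ vanish, and we obtain (3). Thus every isolated point of $S$ is a knot. Conversely, every knot belongs to the closed set $S$.

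Near a point outside $S$, split $f$ into a compactly supported $W^{q,p}$ function and an integrable function that vanishes near the point. The second part contributes $O(h^j)$ to $e_h$ for every $j$. Applying (A.7) to the $m$th derivative of the first part gives the formula for $H$ at the Lebesgue points of $f^{(q)}$. ■

**Proof of Corollary 1.** (a) A function in $C^{q-1}$ has no knots.

(b) If $f\in C^{q-2}$ has a knot at $a$, only $c_{q-1}$ can be nonzero in (3). Near $a$, therefore, $f^{(q)}=\gamma+b_0\delta_a$ with $\gamma$ integrable and $b_0\ne0$. By dominated convergence,

$$A_h*f^{(q)}(a)=b_0A(0)/h+o(1/h).\tag{A.8}$$

Since $A(0)\ne0$, this contradicts (2) and $H(a)<\infty$.

(c) Otherwise $H=0$ off a countable set. By (a) and Theorem 2, $f^{(q)}=0$. But a polynomial is not a density. ■

**Proof of Theorem 3.** Let $f_0$ be the standard normal density. In each construction we normalize the resulting nonnegative function to have integral one.

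(a) Let $S_0$ be the given set, and let $a_i$ be its isolated points. Put

$$d_i=\tfrac13\min\{1,\operatorname{dist}(a_i,S_0\setminus\{a_i\})\}.$$

The intervals $[a_i-d_i,a_i+d_i]$ are disjoint. Take an even $\chi\in C_c^\infty(-1,1)$ equal to one near zero, and let

$$\zeta(t)=\operatorname{sgn}(t)\,t^{q-2}\chi(t).$$

Its weak derivative $\zeta^{(m)}$ is bounded and odd.

Put $u_i(x)=\eta_i\zeta((x-a_i)/d_i)$. Choose $\eta_i>0$ so small that

- $|u_i|\le f_0/2$ and $\sum_i\|u_i\|_{W^{m,1}}<\infty$;
- $|u_i^{(m)}|\le d_i^r$;
- $|u_i^{(q)}|\le1$ away from $a_i$.

Take $f\propto f_0+\sum_i u_i$, and put $g=\sum_i u_i^{(m)}$. There are three kinds of points.

- Near $x\notin S_0$, only finitely many $u_i$ are nonzero. So $f$ is smooth there, and $H(x)\le C$.
- Near $a_i$, the function $g$ is odd about $a_i$. So $K_h*g(a_i)=o(h^r)$.
- At a non-isolated point $x\in S_0$, we have $|g(x+t)|\le|t|^r$ for all $t$. So $|K_h*g(x)|\le Ch^r$.

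Thus $H$ is bounded. Each $a_i$ is a knot, so the singular set is $S_0$.

(b) The set $Z$ contains a nonempty compact perfect null set $Z_0$. Let $\lambda$ be an atomless probability measure with support $Z_0$, and let $0\le\chi\in C_c^\infty$ equal one near $Z_0$. Take

$$f\propto f_0+\chi\cdot(x_+^{q-1}*\lambda).$$

Outside $Z_0$ this density is smooth, with bounded $q$th derivative. Its singular set is $Z_0$, which has no isolated points.

(c) Take $f\propto f_0+\eta\chi(x)x^q\sin(1/x)$, with $\chi$ as in (a) and $\eta>0$ small. It is smooth away from zero. The perturbation is $O(|x|^q)$, so it contributes $O(h^r)$ to $e_h(0)$. The derivative $f^{(q)}$ is not integrable on $(0,1)$, so zero is singular and is not a knot. ■

**Proof of Corollary 2.** Take $K=M_k$ with the Gaussian seed $\kappa$. A change of variables gives the identity of Mynbaev et al. (2016, Theorem 1),

$$e_h(x)-f^{(m)}(x)=-\frac1{c_{k,0}}\int\kappa(t)\,\Delta_{ht}^{2k}f^{(m)}(x)\,dt .$$

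Since $f^{(m)}$ is bounded, the region $|ht|>\varepsilon(x)$ contributes $o(h^{2k})$. Hence $H\le CH_{2k,m}$ everywhere.

Next, put $g(t)=|t|^{2k-1}$. Then

$$\int gM_k=-c_{k,0}^{-1}\,\Delta_1^{2k}g(0)\int g\kappa .$$

We have $g^{(2k)}=2(2k-1)!\,\delta_0$. So $\Delta_1^{2k}g(0)$ equals $2(2k-1)!$ times the value at zero of the centered B-spline of order $2k$, and this value is positive. Thus $\int|t|^{2k-1}M_k\ne0$. Theorem 2 and Corollary 1(b) now apply. ■

**Proof of Theorem 4.** The variation condition gives $\|h\,\partial_h(K_h)^{(m)}\|_{TV}\le Ch^{-m}$. Since $f$ is bounded, for $h_{n+1}\le h\le h_n$ we have

$$|e_h(x)-e_{h_n}(x)|\le Ch^{-m}/n=o(h^r).$$

The squared bias is at most the mean squared error, so $H\le c^{-r}\sqrt R$. Theorem 2 therefore applies with $p=2$. We will also use the identity

$$\int\operatorname{Var}\hat f^{(m)}(x)\,dx=\frac{\|K^{(m)}\|_2^2}{nh^{2m+1}}-\frac{\|K_h*f^{(m)}\|_2^2}{n}.\tag{A.9}$$

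Suppose first that $f$ has no knots. Then $|f^{(q)}|\le C\sqrt R$, so $f\in W^{q,2}(\mathbb R)$. By (A.7), $h^{-r}(e_h-f^{(m)})$ converges to $\alpha_rf^{(q)}/r!$ almost everywhere and in $L^2$. Also,

$$nh^{2m+1}\operatorname{Var}\hat f^{(m)}(x)\to f(x)\|K^{(m)}\|_2^2\quad\text{almost everywhere}.$$

Together with (A.9), these limits give (a).

Suppose now that $a$ is a knot, and let $K$ be any kernel satisfying Assumption 1 with order at least $r$. Formula (A.7) remains valid. Since $f^{(m)}\in L^2$, the first nonzero coefficient in (3) has index $m+i$ with $0\le i\le r-1$. Write $f=f_1+f_2+f_3$, where

- $f_1\in W^{q,2}$ has compact support;
- $f_2$ is the sum in (3) multiplied by a smooth cutoff;
- $f_3$ is integrable and vanishes near $a$.

By (A.7) and the Cauchy–Schwarz inequality, $f_1$ contributes $O(h^{r-1/2})$ to the bias. Near $a$, $f_3$ contributes $O(h^r)$. Finally,

$$f_2^{(m)}(a+t)=c_*t_+^i+O(|t|^{i+1}),\qquad c_*\ne0.$$

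Hence, in $L^2_{loc}(dy)$,

$$h^{-i}(e_h-f^{(m)})(a+hy)\to c_*\big(K*y_+^i-y_+^i\big).$$

The limit is not zero, since $K*y_+^i$ belongs to $C^i$ while the $i$th derivative of $y_+^i$ has a jump. So the integrated squared bias is at least a positive multiple of $h^{2i+1}\ge h^{2r-1}$ for small $h$. By (A.9), there are $h_0,c_1>0$ such that

$$IMSE(h)\ge c_1\big(h^{2r-1}+n^{-1}h^{-2m-1}\big)\ge c_1n^{-(2r-1)/(2q)}\quad\text{for }h\le h_0 .$$

For $h\ge h_0$, the quantity $\|K_h*f^{(m)}-f^{(m)}\|_2$ is continuous in $h$ and tends to $\|f^{(m)}\|_2>0$ as $h\to\infty$. It never vanishes: otherwise the Fourier transform of $f$ would have compact support, and $f$ would be smooth. It is therefore bounded away from zero, which completes (b). ■

**Proof of Theorem 5.** Let $V$ be the even Schwartz function with Fourier transform $\psi$, and let $\mu=\sum_j c_je^{ijx}$. Then $T_h=V_h*\mu$, and $\mu$ is the third derivative of a continuous function of polynomial growth.

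Take $q=3$, $p=1$ and $J$ as in (A.1). Choose $w\in C_c^\infty(1,2)$ with

$$\int w=\int ws^{-1}=1,\qquad\int ws^{-1-i}=0\quad(1\le i\le J).$$

Then $A=\int w(s)V_s\,ds$ is $J$-flat, and $A(0)=V(0)=(2\pi)^{-1}\int\psi\ne0$. Also $G\le C\limsup_{h\to0}|T_h|$, so Lemma 4 applies.

If $S\ne\emptyset$, it has an isolated point $a$. For a suitable cutoff $\chi$,

$$\chi\mu=\chi\gamma+\sum_ib_i\delta_a^{(i)}.$$

The Fourier transform of the left side is $\sum_jc_j\hat\chi(\xi-j)=o(|\xi|)$. Hence $b_i=0$ for $i\ge1$. The computation in (A.8), together with $G(a)<\infty$, then gives $b_0=0$, a contradiction. Thus $\mu=\gamma$ with $|\gamma|\le G$, which proves both conclusions.

For sharpness, Poisson summation gives

$$\sum_j\psi(hj)e^{ijx}=2\pi\sum_lV_h(x-2\pi l).$$

If $\int\psi=0$, then $V(0)=0$, and this sum tends to zero at every $x$. So $c_j=1$ is a counterexample. For any $\psi$, the derivative of the sum tends to zero at every $x$, since $V'(0)=0$. So $c_j=j$ is a counterexample with $c_j=O(|j|)$. ■
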